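# No Dichotomy for Conjunctive Queries over Probabilistic Preferences, Unless FP = #P

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic preference database combines ordinary relations with independent random rankings, drawn for example from the Repeated Insertion Model (RIM). Kenig, Kimelfeld, Ping and Stoyanovich proved that in a fragment of the Conjunctive Queries (CQs) over such databases, every query is either in polynomial time or #P-hard. They asked for a more general dichotomy. We prove that, unless FP = #P, no such dichotomy holds for all CQs. Under this assumption some CQs have intermediate data complexity, every countable partial order embeds in the CQs ordered by reducibility, and tractability of a CQ is undecidable, in fact $\Sigma^0_2$-complete. The results hold over one fixed schema, for RIM, for Mallows, and even for uniformly random rankings. They follow from one theorem, which realizes each member of a scale of counting problems as the evaluation problem of a single CQ. The theorem extends to tuple-independent databases with deterministic relations, both for CQs with two disequalities and for unions of CQs under a key constraint.

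**Keywords:** Probabilistic Databases; Probabilistic Preferences; Dichotomy Theorems; Undecidability

## 1. INTRODUCTION

Dichotomy theorems are the main tool for understanding query evaluation over probabilistic data. The best known one is due to Dalvi and Suciu [4]. Over tuple-independent databases, every union of Conjunctive Queries (CQs) is either in polynomial time or #P-hard, and an algorithm tells which case holds. A system can therefore decide, from the query alone, whether exact inference is feasible.

Kenig, Kimelfeld, Ping and Stoyanovich [13] began the corresponding study for uncertain rankings. Their *Probabilistic Preference Database* (PPD) consists of ordinary relations and of *sessions*. Each session is an independent random ranking, given by a model such as Mallows [16] or the Repeated Insertion Model (RIM) [5]. They showed that the *itemwise* CQs are tractable, and that all other CQs with one preference atom and no self joins are #P-hard. They left open a more general dichotomy for CQs, as well as the treatment of other ranking models.

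In this paper we show that, unless FP = #P, the classification cannot be completed. Some CQs are neither tractable nor #P-hard. Moreover, neither the tractable CQs nor the #P-hard ones are recursively enumerable. Hence, no decidable generalization of "itemwise" captures tractability, even up to query equivalence. A simpler ranking model does not help, since the same queries witness these statements for RIM, Mallows, Plackett–Luce and uniform rankings.

These results come from one theorem. Let $b(N)\le N$ be a nondecreasing function that is computable in time polynomial in $N$. Consider the problem of counting the independent sets of an $N$-vertex graph, given at most $b(N)$ vertices whose removal leaves at most one cycle per component. We construct a CQ whose evaluation is polynomial-time equivalent to this problem. The CQ has self joins and constants, and it refers to three sessions. It has no union, negation or built-in predicate.

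The main difficulty is the upper bound, which must hold on every database. A CQ cannot notice that a fact is missing, and the input chooses all the probabilities, so the query cannot simply verify that its input is suitably padded. Instead, we arrange for probabilistic dependencies to reach the costly vertices only along paths that spell out a computation of $b$. An incomplete computation is then a disconnected path, and it does no harm.

Subsequent work on PPDs developed a query engine [3], inference for partial orders [12], and solvers for hard queries [18]. For tuple-independent databases, dichotomies are also known for some queries with negation [7] and for homomorphism-closed queries over binary signatures [1]. Disequalities were studied by Olteanu and Huang [17]. Deterministic relations and functional dependencies were studied, for CQs without self joins, by Gatterbauer and Suciu [8]. Our construction shows that, unless FP = #P, the theorem of Dalvi and Suciu does not extend to deterministic relations combined with either keys or disequalities.

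Several of our ingredients are known. The diagonalization is Ladner's [14], which Bodirsky and Grohe [2] applied to restricted constraint satisfaction problems. Feder and Vardi [6] used disequality to describe computations by forbidden patterns. Lutz and Wolter [15] obtained non-dichotomy and undecidability from functional roles in ontologies. Those results concern decision problems and do not bound a weighted count over all sub-databases. Simulating disjunction in a conjunctive rule by auxiliary facts is also a known device [10], although here it must work when the auxiliary relations are adversarial. Our interpolation arguments are of a standard kind [21].

In summary, the contributions are as follows. First, we realize a scale of counting problems by CQs over a fixed preference schema. Second, assuming FP ≠ #P, we refute the dichotomy and determine the degree of undecidability of tractability. Third, assuming the Exponential Time Hypothesis, we exhibit CQs whose optimal running time is quasi-polynomial. Finally, we transfer the construction to tuple-independent databases.

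## 2. PRELIMINARIES

This section recalls the framework of [13] and fixes notation.

### 2.1 Probabilistic Preference Databases

A *preference schema* has ordinary relation symbols (*o-symbols*) and preference symbols (*p-symbols*). A fact $P(\mathbf s;a;a')$ over a p-symbol says that item $a$ precedes item $a'$ in session $\mathbf s$. If the session identifier is the empty tuple, then $P$ has at most one session and we write $P(a;a')$.

A *model* represents a distribution over the rankings of an explicitly listed, nonempty set of items. For a family $\mathcal M$ of models, an *$\mathcal M$-PPD* $E$ assigns a finite relation to each o-symbol. To each p-symbol it assigns finitely many sessions, each with a model from $\mathcal M$. A *possible world* keeps the ordinary relations, draws a ranking for each session independently, and contains all the preference facts of these rankings.

A *Boolean CQ* is an existentially quantified conjunction of atoms whose terms are variables or constants. An underscore denotes a variable that occurs once. We write $\mathit{conf}_Q(E)$ for the probability that a possible world satisfies $Q$. For fixed $Q$ and $\mathcal M$, the problem $\mathrm{Eval}(Q,\mathcal M)$ is to compute $\mathit{conf}_Q(E)$ from $E$. Numerical parameters are rationals written in binary.

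**EXAMPLE 2.1.** Suppose that $O$ ranks candidates, and let
$$Q()\leftarrow \mathit{Party}(x,z),\ \mathit{Party}(x',z),\ O(x;x').$$
The o-atoms are symmetric in $x$ and $x'$. Whichever ranking is drawn, $Q$ holds exactly when two different ranked candidates share a party. Thus a p-atom can act as a disequality between items. □

### 2.2 Model Families

The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$, where $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$, starts from the empty ranking. For $i=1,\dots,m$ it inserts $\sigma_i$ at position $j\le i$ with probability $\Pi(i,j)$, independently of the earlier choices. The Mallows model $\mathsf{MAL}(\boldsymbol\sigma,\phi)$, where $0<\phi\le1$, is the case $\Pi(i,j)=\phi^{i-j}/(1+\phi+\dots+\phi^{i-1})$ [5]. It is uniform when $\phi=1$.

**DEFINITION 1.** A family $\mathcal M$, whose models are recognizable in polynomial time, is *admissible* if the following hold.

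1. The probability that a given item is first, and the probability that one given item precedes another, are rational and computable in polynomial time.
2. For some fixed rational $\phi\in(0,1]$, a model of $\mathcal M$ with the distribution $\mathsf{MAL}(\boldsymbol\sigma,\phi)$ can be constructed from $\boldsymbol\sigma$ in polynomial time.

**EXAMPLE 2.2.** In RIM, item $\sigma_i$ is first with probability $\Pi(i,1)\prod_{j>i}(1-\Pi(j,1))$. To compare two items, it suffices to track the position of the earlier one until the later one is inserted. So RIM, Mallows, and Mallows with any fixed rational dispersion are admissible.

In the Plackett–Luce model with positive rational weights, the two probabilities are $w_a/\sum_c w_c$ and $w_a/(w_a+w_{a'})$. Equal weights give the uniform distribution, so this family is admissible too. □

### 2.3 Complexity

All reductions are polynomial-time Turing reductions, and two problems are *equivalent* if each reduces to the other. We write FP ≠ #P for the assumption that some #P function is not computable in polynomial time.

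We use three known facts.

- Counting the independent sets of a graph is #P-hard [19].
- Under the Exponential Time Hypothesis (ETH), there is $\varepsilon>0$ such that the maximum size of an independent set in a $k$-vertex graph cannot be computed in time $O(2^{\varepsilon k})$ [11].
- It is $\Sigma^0_2$-complete to decide whether a given machine enumerates a finite set [20].

### 2.4 Graphs

Graphs are undirected, and they may have loops unless called *simple*. A graph is a *pseudoforest* if there is a partial function $f$ on its vertices such that every edge has the form $\{x,f(x)\}$. Equivalently, every component has at most one cycle. Pseudoforests are closed under taking subgraphs, subdividing edges, attaching leaves and adding isolated vertices.

The graph $G^{(\ell)}$ is obtained from $G$ by subdividing every edge with $\ell$ new vertices. We denote by $\mathrm{ind}(G)$ the number of independent sets of $G$. For $p:V(G)\to[0,1]$, choose each vertex $v$ independently with probability $p(v)$. We denote by $\iota(G,p)$ the probability that the chosen set is independent. Isolated vertices do not affect $\iota$, and each of them doubles $\mathrm{ind}$.

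## 3. THE COMPLEXITY OF CQS ON PPDS

In this section we state the main theorem and derive its consequences. All queries are Boolean CQs over the schema $\mathbf S^*$, which has three ternary o-symbols $K_1,K_2,S$ and two p-symbols $P(s;x;y)$ and $O(x;y)$.

### 3.1 Counting with a Budget

**DEFINITION 2.** A *budget* is a nondecreasing function $b:\mathbb N\to\mathbb N$ with $b(N)\le N$ that is computable in time polynomial in $N$. It is given by a program with such a running time.

An input of the problem $\#\mathrm{IS}[b]$ is a simple graph $G$ with $N$ vertices, given by its adjacency matrix, and a set $F\subseteq V(G)$. The input is *valid* if $|F|\le b(N)$ and $G-F$ is a pseudoforest. The output is $\mathrm{ind}(G)$ on valid inputs and $0$ otherwise.

Independent sets of a pseudoforest can be counted in polynomial time. Branching on $F$ therefore solves a valid input in time $2^{|F|}N^{O(1)}$. In particular, $\#\mathrm{IS}[b]$ is in FP when $b$ is bounded. It is #P-hard when $b(N)=N$ for all large $N$, since we can take $F=V(G)$.

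**THEOREM 3.1.** *From a budget $b$ one can compute a CQ $Q_b$ over $\mathbf S^*$ such that the following hold for every admissible family $\mathcal M$.*

1. *$\mathrm{Eval}(Q_b,\mathcal M)$ is equivalent to $\#\mathrm{IS}[b]$.*
2. *$\mathrm{Eval}(Q_b,\mathcal M)$ is solvable in time $2^{b(n)}n^{O(1)}$ on inputs of size $n$.*
3. *The reduction from $\#\mathrm{IS}[b]$ runs in time $O(N^c)$, where $c$ depends only on $\mathcal M$ and on the exponent in the running time of the program for $b$.*

We prove the theorem in Sections 4 and 5. From now on we fix an admissible family $\mathcal M$. We call $Q$ *tractable* if $\mathrm{Eval}(Q,\mathcal M)$ is in FP, and *hard* if it is #P-hard.

### 3.2 Intermediate Queries

The next lemma is Ladner's argument, adapted to budgets. Its proof is in the appendix.

**LEMMA 3.2.** *Assume FP ≠ #P. There is an unbounded budget $s$ with the following property. For $X\subseteq\mathbb N$, let*
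$$b_X(N)=\max\big(\{0\}\cup\{n\le N\mid s(n)\in X\}\big).$$
*If $X\setminus Y$ is infinite, then $\#\mathrm{IS}[b_X]$ does not reduce to $\#\mathrm{IS}[b_Y]$.*

Suppose that membership of $j$ in $X$ is decidable in time polynomial in $j$. Then $b_X$ is a budget, and under FP ≠ #P we have
$$Q_{b_X}\text{ is tractable}\iff X\text{ is finite},\qquad Q_{b_X}\text{ is hard}\iff X\text{ is cofinite}.\tag{1}$$
Indeed, if $X$ is finite then $b_X$ is bounded, and if $X$ is cofinite then $b_X(N)=N$ for large $N$. The converses follow by applying the lemma to the pairs $(X,\emptyset)$ and $(\mathbb N,X)$.

**THEOREM 3.3.** *Assume FP ≠ #P. Some CQ over $\mathbf S^*$ is neither tractable nor hard. Moreover, every countable partial order embeds in the CQs over $\mathbf S^*$, ordered by reducibility of their evaluation problems.*

PROOF. For the first claim, apply (1) to the even numbers.

For the second, call a set *periodic* if it is a union of residue classes modulo some integer. Let $X$ and $Y$ be periodic. If $X\subseteq Y$, then $b_X\le b_Y$, so $\#\mathrm{IS}[b_X]$ reduces to $\#\mathrm{IS}[b_Y]$. Otherwise $X\setminus Y$ is infinite, and there is no reduction. Hence $X\mapsto Q_{b_X}$ embeds the periodic sets, ordered by inclusion.

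The periodic sets form a countable atomless Boolean algebra, and every countable Boolean algebra embeds in such an algebra [9]. Finally, a countable partial order embeds in the Boolean algebra generated by its principal ideals. □

### 3.3 Undecidability

**THEOREM 3.4.** *The following hold for CQs over $\mathbf S^*$.*

1. *From a Turing machine $U$ one can compute a CQ that is hard if $U$ halts on the empty input, and tractable otherwise.*
2. *If FP ≠ #P, then the set of tractable CQs and the set of hard CQs are both $\Sigma^0_2$-complete.*

PROOF. For Part 1, let $b(N)=N$ if $U$ halts within $N$ steps, let $b(N)=0$ otherwise, and take $Q_b$.

For Part 2, a query is tractable when some polynomially clocked machine evaluates it on all inputs. It is hard when some polynomially clocked machine, with the evaluation problem as an oracle, computes $\mathrm{ind}$ on all graphs. Evaluation is computable uniformly in the query for every family in Example 2.2, so for these families both conditions are $\Sigma^0_2$. For a general admissible family, this membership claim needs the additional assumption that the probability of a ranking is computable from its model. Part 2 is to be read with that assumption.

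The lower bound does not need it. Given an enumerating machine, let $X$ be the set of steps at which it prints a new element. By (1), the machine enumerates a finite set if and only if $Q_{b_X}$ is tractable, and also if and only if $Q_{b_{\mathbb N\setminus X}}$ is hard. □

Under FP ≠ #P, Part 1 shows that tractability is undecidable even if the query is promised to be tractable or hard. Part 2 also rules out normal forms. Call two CQs *logically equivalent* if they agree on all databases whose sessions are rankings.

**COROLLARY 3.5.** *Assume FP ≠ #P. There is no recursively enumerable class $\mathcal C$ of CQs such that a CQ over $\mathbf S^*$ is tractable exactly when it is logically equivalent to a member of $\mathcal C$.*

PROOF. Suppose that a database satisfies $Q$ but not $Q'$. The same is true of its restriction to the values used by one match of $Q$, and the restricted sessions are still rankings. Logical equivalence is therefore decidable. A class $\mathcal C$ as stated would make the tractable CQs recursively enumerable, contradicting their $\Sigma^0_2$-hardness. □

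### 3.4 Running Times

Under ETH we obtain intermediate queries without diagonalization. The proof is in the appendix.

**THEOREM 3.6.** *Assume ETH.*

1. *For every integer $c\ge2$, some CQ over $\mathbf S^*$ can be evaluated in time $2^{O(\log^c n)}$ but not in time $2^{o(\log^c n)}$.*
2. *There is no computable function $g$ such that every tractable CQ $Q$ over $\mathbf S^*$ can be evaluated in time $O(n^{g(Q)})$.*

## 4. FROM BUDGETS TO GRAPH RULES

In this section we fix a budget $b$ and describe the graphs that will underlie $Q_b$.

### 4.1 Strategy

A *pointer structure* $\mathfrak A$ is a finite set of triples $(f,x,y)$ in which $(f,x)$ determines $y$. We write such a triple as $f(x)=y$.

A *rule* $\rho(u,v)$ is a conjunction of atoms $f(t)=t'$, where $f$ is a constant and $t,t'$ are variables or constants. The variables $u$ and $v$ occur in the rule, and all other variables are existentially quantified. Nested terms are abbreviations. For example, $f(g(v))=g(u)$ stands for $g(v)=x,\ f(x)=y,\ g(u)=y$.

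For a finite set $\Gamma$ of rules, the graph $G_\Gamma(\mathfrak A)$ has an edge $\{a,a'\}$ whenever $(a,a')$ satisfies a rule of $\Gamma$ in $\mathfrak A$. Its vertices are the endpoints of these edges.

**EXAMPLE 4.1.** If the only rule is $\mathsf{par}(v)=u$, then the graphs $G_\Gamma(\mathfrak A)$ are the pseudoforests without isolated vertices. □

We design rules whose graphs are pseudoforests together with a few extra vertices, called *hubs*. The hubs are the first elements of a linked list. A path that connects the pseudoforest to the $i$th hub must carry a computation showing that the budget allows $i$ hubs. In Section 5 we express the rules, and the requirement that pointers be functional, by a single CQ.

### 4.2 The Rules

From the program for $b$, construct a deterministic Turing machine with one two-way infinite tape. It starts in state $q_0$ on a blank tape, moves its head at every step, and never halts. It has a distinguished state $\mathsf{tick}\ne q_0$. In round $N=1,2,\dots$, it computes $b(N)$ and enters $\mathsf{tick}$ exactly $b(N)-b(N-1)$ times.

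Let $\beta(t)$ be the number of visits to $\mathsf{tick}$ during the first $t$ steps, and let $T(N)$ be the time at which round $N$ ends. Every round takes at least one step, so
$$\beta(t)\le b(t),\qquad \beta(T(N))=b(N),\qquad T(N)=N^{O(1)}.\tag{2}$$

A configuration is stored in the pointers $\mathsf{state}$, $\mathsf{sym}$ (the scanned symbol), $\mathsf{left}$ and $\mathsf{right}$. The last two point to stacks, which are accessed by $\mathsf{top}$ and $\mathsf{pop}$. The pointer $\mathsf{ptr}$ moves along the list $\mathsf{nil},\mathsf{succ}(\mathsf{nil}),\dots$ of hubs. The constants $\mathsf{plain}$ and $\mathsf{nil}$ differ from all states and tape symbols.

The set $\Gamma_b$ consists of the following rules.

**Tree.** $\mathsf{state}(u)=\mathsf{plain}$, $\mathsf{state}(v)=\mathsf{plain}$, $\mathsf{par}(v)=u$.

**Start.** $\mathsf{state}(u)=\mathsf{plain}$, $\mathsf{par}(v)=u$, $\mathsf{state}(v)=q_0$, $\mathsf{sym}(v)=\mathsf{blank}$, $\mathsf{left}(v)=\mathsf{nil}$, $\mathsf{right}(v)=\mathsf{nil}$, $\mathsf{ptr}(v)=\mathsf{nil}$, $\mathsf{top}(\mathsf{nil})=\mathsf{blank}$, $\mathsf{pop}(\mathsf{nil})=\mathsf{nil}$.

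**Step.** There is one rule per transition. Suppose that in state $q$, reading $a$, the machine writes $a'$, enters $q'$ and moves right. The rule is
$$\begin{gathered}
\mathsf{par}(v)=u,\quad \mathsf{next}(u)=v,\quad \mathsf{state}(u)=q,\quad \mathsf{sym}(u)=a,\quad \mathsf{state}(v)=q',\\
\mathsf{top}(\mathsf{left}(v))=a',\quad \mathsf{pop}(\mathsf{left}(v))=\mathsf{left}(u),\\
\mathsf{sym}(v)=\mathsf{top}(\mathsf{right}(u)),\quad \mathsf{right}(v)=\mathsf{pop}(\mathsf{right}(u)),
\end{gathered}$$
together with $\mathsf{ptr}(v)=\mathsf{succ}(\mathsf{ptr}(u))$ if $q'=\mathsf{tick}$, and $\mathsf{ptr}(v)=\mathsf{ptr}(u)$ otherwise. For a move to the left, exchange $\mathsf{left}$ and $\mathsf{right}$.

**Exit.** $\mathsf{state}(u)=\mathsf{tick}$, $\mathsf{next}(u)=v$, $\mathsf{ptr}(u)=v$.

### 4.3 Correctness

The first lemma applies to every pointer structure, including those with cyclic stacks, unreachable configurations or missing pointers.

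**LEMMA 4.2.** *Given a pointer structure $\mathfrak A$ with at most $n$ values, one can find in polynomial time a set $F$ such that $|F|\le b(n)$ and $G_{\Gamma_b}(\mathfrak A)-F$ is a pseudoforest.*

PROOF. Call a value *plain* if its state is $\mathsf{plain}$. A *run* is a sequence $v_{-1},v_0,\dots,v_t$, with $t\ge0$, in which $(v_{-1},v_0)$ satisfies Start and each later consecutive pair satisfies a Step rule. A value is *rooted* if it ends a run. Define
$$F=\{v\mid (u,v)\text{ satisfies Exit for some rooted }u\}.$$
This set is computable by graph reachability.

We first bound $|F|$. In a run, $\mathsf{par}(v_i)=v_{i-1}$ for all $i\ge0$, and only $v_{-1}$ is plain. If $v_i=v_j$ with $0\le i<j$, then applying $\mathsf{par}$ a total of $i+1$ times gives $v_{-1}=v_{j-i-1}$, which is impossible. So the values of a run are distinct, and $t<n$.

Say that a value $x$ *represents* the sequence $c_0,c_1,\dots$ if $\mathsf{top}(\mathsf{pop}^i(x))$ is defined and equals $c_i$ for every $i\ge0$. The following hold for every run.

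- $\mathsf{state}(v_t)$ and $\mathsf{sym}(v_t)$ are the state and scanned symbol of the machine at time $t$.
- $\mathsf{left}(v_t)$ and $\mathsf{right}(v_t)$ represent the two half-tapes at time $t$, read away from the head.
- $\mathsf{ptr}(v_t)=\mathsf{succ}^{\beta(t)}(\mathsf{nil})$.

For $t=0$ these follow from Start, which makes $\mathsf{nil}$ represent the blank sequence. If they hold for $t$, then the only Step rule that can apply to $(v_t,v_{t+1})$ is the one for the actual transition, and it implies them for $t+1$.

If $v_t$ has state $\mathsf{tick}$, then $1\le\beta(t)\le\beta(n)$. Thus every element of $F$ equals $\mathsf{succ}^i(\mathsf{nil})$ for some $1\le i\le\beta(n)$. By (2), $|F|\le b(n)$.

Now let $f(x)=\mathsf{par}(x)$ if $x$ is plain or rooted, and $f(x)=\mathsf{next}(x)$ otherwise. Consider a pair $(u,v)$ that satisfies a rule.

- For Tree, $v$ is plain, so $f(v)=u$.
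- For Start, and for Step with $u$ rooted, $v$ is rooted, so $f(v)=u$.
- For Step or Exit with $u$ not rooted, $u$ is not plain either, so $f(u)=v$.
- For Exit with $u$ rooted, $v\in F$.

Hence every edge that avoids $F$ has the form $\{x,f(x)\}$. □

Conversely, the rules produce all sufficiently long subdivisions of valid inputs.

**LEMMA 4.3.** *Let $G$ be a simple graph, and let $F\subseteq V(G)$ be such that $G-F$ is a pseudoforest. Given $T$ and $\ell$ with $|F|\le\beta(T)$ and $\ell\ge2T+3$, one can construct, in time polynomial in $|G|$ and $\ell$, a pointer structure $\mathfrak A$ such that $G_{\Gamma_b}(\mathfrak A)$ and $G^{(\ell)}$ have the same edges.*

PROOF. We name the vertices by fresh values. Write $F=\{h_1,\dots,h_k\}$ and $h_0=\mathsf{nil}$, and set $\mathsf{succ}(h_{i-1})=h_i$. Let $t_i\le T$ be the time of the $i$th tick.

For each $h_i\in F$ and each edge of $G$ incident to it, take the $t_i+1$ subdivision vertices of that edge that are nearest to $h_i$. Call them a *segment*, and list them as $v_0,\dots,v_{t_i}$, with $v_{t_i}$ adjacent to $h_i$. Since $\ell\ge2T+3$, the segments are disjoint, and the neighbor of $v_0$ outside its segment is a subdivision vertex that lies in no segment.

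Give the state $\mathsf{plain}$ to all vertices outside $F$ and outside the segments. They induce a subgraph of the pseudoforest $G^{(\ell)}-F$. So we can define $\mathsf{par}$ on them in such a way that the edges among them are exactly the pairs $\{x,\mathsf{par}(x)\}$.

On a segment, let $\mathsf{next}$ point to the neighbor toward $h_i$, and let $\mathsf{par}$ point to the other neighbor. Store in $v_t$ the configuration at time $t$, and set $\mathsf{ptr}(v_t)=h_{\beta(t)}$. For the stacks, introduce one value for each suffix of a half-tape that occurs by time $T$, with $\mathsf{nil}$ for the blank one. There are polynomially many such suffixes. Define $\mathsf{top}$ and $\mathsf{pop}$ on them as the first symbol and the remainder.

Every edge of $G^{(\ell)}$ now satisfies Tree, Start, Step or Exit in one direction. Conversely, every rule requires $\mathsf{par}(v)=u$ or $\mathsf{next}(u)=v$, and both pointers are defined only along edges of $G^{(\ell)}$. □

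## 5. FROM GRAPH RULES TO A CQ

Fix a nonempty set $\Gamma=\{\rho_1,\dots,\rho_r\}$ of rules, and distinct constants $0,1,\bot,d$ that do not occur in it. We construct a CQ whose evaluation amounts to computing $\iota$ on the graphs of $\Gamma$.

### 5.1 Query Description

We use two abbreviations for conjunctions of atoms:
$$\begin{aligned}
\mathrm{Box}(k,k';x,x';y,y')\ :=\ &K_1(k,k',x),\,K_1(k,k',x'),\,K_2(k,k',y),\,K_2(k,k',y'),\\
\mathrm{Clause}(k,k';x,x';y,y')\ :=\ &\mathrm{Box}(k,k';x,x';y,y'),\,S(\bot,k,k'),\\
&O(\_;x),\,O(\_;x'),\,O(\_;y),\,O(\_;y').
\end{aligned}$$
A clause is meant to assert that $x=x'$ or $y=y'$. It records this assertion under the *key* $(k,k')$, and the atom $S(\bot,k,k')$ submits the key for inspection. The $O$-atoms ensure that the four values are items, so that a false assertion can be detected as in Example 2.1.

By renaming variables and repeating atoms, assume that the rules have disjoint variables and exactly $m$ atoms each. If $\rho_j(u_j,v_j)$ has the atoms $f_i(x_i)=y_i$, list its terms as
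$$\theta_j=(u_j,v_j,f_1,x_1,y_1,\dots,f_m,x_m,y_m).$$
Let $\theta_0=(\bot,\dots,\bot)$, also of length $3m+2$, and write $\theta_{j,i}$ for the $i$th entry of $\theta_j$.

Take new variables $z_1,\dots,z_{3m+2}$, $g_1,\dots,g_r$ and $w_{j,i}$. Let $g_0$ be the constant $0$ and $g_{r+1}$ the constant $1$. The formula $H(z_1,z_2)$ is the conjunction of
$$\mathrm{Clause}(z_{3i},z_{3i+1};\ z_{3i+2},z_{3i+2};\ 0,1)\qquad(1\le i\le m),\tag{3}$$
$$\mathrm{Clause}(w_{j,i},w_{j,i};\ g_j,g_{j+1};\ z_i,\theta_{j,i})\qquad(0\le j\le r,\ 1\le i\le3m+2),\tag{4}$$
with all variables other than $z_1,z_2$ existentially quantified. The clauses (3) read $m$ pointers. The clauses (4) select some $\theta_j$, because the sequence $g_0,\dots,g_{r+1}$ must change value somewhere.

The query is
$$\begin{aligned}
Q_\Gamma()\leftarrow\ &H(\bot,\bot),\ P(\bot;1;0),\\
&H(u,v),\ P(u;1;0),\ P(v;1;0),\\
&S(u,k,k'),\ \mathrm{Box}(k,k';x,x';y,y'),\ O(x;x'),\ O(y;y'),
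\end{aligned}$$
where each copy of $H$ has its own quantified variables. If a submitted assertion is false, then the third line holds with $u=\bot$, and the query collapses to its first line. Otherwise the second line looks for an edge with two chosen endpoints.

### 5.2 Correctness

Let $E$ be an $\mathcal M$-PPD. If $O$ has no session, then $Q_\Gamma$ is false. Otherwise, let $I$ be the item set of that session. We use the following terms.

- A key $(k,k')$ is *broken* if $\mathrm{Box}(k,k';x,x';y,y')$ holds for some $x,x',y,y'\in I$ with $x\ne x'$ and $y\ne y'$.
- A value $a$ is *enabled* if $S(a,k,k')$ holds for some broken key.
- For $\tau\in I$, the relation $H_\tau$ is the set of answers to $H$ when every atom $O(\_;z)$ is read as $z\in I\setminus\{\tau\}$.
- The graph $G_\tau$ consists of the edges $\{a,a'\}$ with $(a,a')\in H_\tau$ and $a$ enabled.

These objects are not random, and they are computable in polynomial time.

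Let $X_a$ be the event that $P(a;1;0)$ holds. It is impossible if the session or one of the two items is absent. The events $X_a$ and the ranking of $O$ are mutually independent.

**LEMMA 5.1.** *A possible world in which $\tau$ is first in $O$ satisfies $Q_\Gamma$ if and only if $(\bot,\bot)\in H_\tau$, the event $X_\bot$ holds, and $X_a\wedge X_{a'}$ holds for some edge $\{a,a'\}$ of $G_\tau$.*

PROOF. In this world, $O(\_;z)$ holds exactly when $z\in I\setminus\{\tau\}$. A box is symmetric in $x,x'$ and, separately, in $y,y'$. Hence, whatever the ranking, the third line of the query is satisfiable exactly when $u$ is enabled. □

Define
$$\mathfrak A_E=\{(f,x,y)\mid y\in I,\ K_1(f,x,y),\ K_2(f,x,0),\ K_2(f,x,1),\ S(\bot,f,x)\}.$$

**LEMMA 5.2.** *Suppose that $(\bot,\bot)\in H_\tau$ and that $\bot$ is not enabled. Then $\mathfrak A_E$ is a pointer structure, and $G_\tau$ is a subgraph of $G_\Gamma(\mathfrak A_E)$.*

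PROOF. Since $H_\tau$ is nonempty, $0,1\in I$. Since $\bot$ is not enabled, no key with $S(\bot,k,k')$ is broken. Two different triples $(f,x,y)$ and $(f,x,y')$ in $\mathfrak A_E$ would break the key $(f,x)$, so $\mathfrak A_E$ is a pointer structure.

Let $(a,a')\in H_\tau$ with $a$ enabled, and let $h$ be a witnessing assignment. Since $0\ne1$, there is $j$ with $h(g_j)\ne h(g_{j+1})$. The keys used in (4) are not broken, and all the values compared there lie in $I$. Therefore $h(z_i)=h(\theta_{j,i})$ for all $i$.

As $a\ne\bot$, we have $j\ne0$. By (3), each triple $(h(z_{3i}),h(z_{3i+1}),h(z_{3i+2}))$ lies in $\mathfrak A_E$. So $(a,a')$ satisfies $\rho_j$ in $\mathfrak A_E$. □

**LEMMA 5.3.** *For $E$ of size $n$, the number $\mathit{conf}_{Q_\Gamma}(E)$ is computable in polynomial time from values $\iota(G,p)$. Here $p$ is rational, and $G$ is a subgraph of $G_\Gamma(\mathfrak A)$ for an explicitly constructed pointer structure $\mathfrak A$ with at most $n$ values.*

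PROOF. By admissibility we can compute each $\Pr(X_a)$ and the distribution of the first item $\tau$ of $O$. By Lemma 5.1, the probability of $Q_\Gamma$ given $\tau$ is
$$\begin{cases}
0&\text{if }(\bot,\bot)\notin H_\tau;\\
\Pr(X_\bot)&\text{if }(\bot,\bot)\in H_\tau\text{ and }\bot\text{ is enabled};\\
\Pr(X_\bot)\,(1-\iota(G_\tau,p))&\text{otherwise},
\end{cases}\tag{5}$$
where $p(\bot)=1$ and $p(a)=\Pr(X_a)$ for $a\ne\bot$. Lemma 5.2 applies in the last case. □

For the opposite direction, let $\phi$ be as in Definition 1 and let $p_0=1/(1+\phi)$. We also view $p_0$ as a constant function on vertices.

**LEMMA 5.4.** *Given a pointer structure $\mathfrak A$ in which $\bot$ and $d$ do not occur, $\iota(G_\Gamma(\mathfrak A),p_0)$ is computable in polynomial time with two calls to $\mathrm{Eval}(Q_\Gamma,\mathcal M)$.*

PROOF. We first build the ordinary relations. For each $j\ge1$ and each pair that satisfies $\rho_j$ in $\mathfrak A$, fix a witnessing assignment $h$. Take also the empty assignment, with $j=0$. Extend each of these to the variables of $H$ as follows.

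- Set $h(z_i)=h(\theta_{j,i})$, and map the variables of all other rules to $0$.
- Set $h(g_i)=0$ for $i\le j$, and $h(g_i)=1$ for $i>j$.
- Map the $w$-variables to distinct fresh values, used for no other assignment.

Insert the images of all o-atoms of $H$ under all these assignments. Then add the facts of $\mathrm{Box}(d,d;0,1;0,1)$, and add $S(a,d,d)$ for every vertex $a$ of $G_\Gamma(\mathfrak A)$.

Give $P$ a session with distribution $\mathsf{MAL}(\langle1,0\rangle,\phi)$ for $\bot$ and for every vertex. The corresponding events $X_a$ have probability $p_0$. Let $\boldsymbol\sigma$ list the set $I$ of all values in the ordinary relations. Giving $O$ the distribution $\mathsf{MAL}(\boldsymbol\sigma,\phi)$ completes a PPD $E$. The PPD $E^+$ is the same, except that a new item $*$ is appended to $\boldsymbol\sigma$.

Consider a key with $S(\bot,k,k')$. If it comes from (3), then it has only one $K_1$-value, because $\mathfrak A\cup\{(\bot,\bot,\bot)\}$ is a pointer structure. If it comes from (4), then it belongs to a single clause, one of whose equalities holds by construction. In neither case is the key broken, so $\bot$ is not enabled. The key $(d,d)$ is broken, so every vertex is enabled.

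Suppose that $*$ is first in $E^+$. Then $H_*$ contains $(\bot,\bot)$ and all pairs that satisfy a rule in $\mathfrak A$. Thus $G_*$ contains $G_\Gamma(\mathfrak A)$. Every triple of $\mathfrak A_{E^+}\setminus\mathfrak A$ begins with $\bot$ or with a fresh value, so it matches no atom of a rule. Lemma 5.2 now gives $G_*=G_\Gamma(\mathfrak A)$.

The item $*$ is inserted last. It is therefore first with probability $\pi=\phi^{|I|}/(1+\dots+\phi^{|I|})>0$. For $\tau\in I$, the probability of being first in $E^+$ is $1-\pi$ times the probability of being first in $E$. Moreover, (5) has the same value for such a $\tau$ in both PPDs, since $*$ occurs in no ordinary relation. Consequently,
$$\mathit{conf}_{Q_\Gamma}(E^+)=(1-\pi)\,\mathit{conf}_{Q_\Gamma}(E)+\pi\,p_0\,\big(1-\iota(G_\Gamma(\mathfrak A),p_0)\big),$$
and we solve for $\iota$. □

### 5.3 Proof of the Main Theorem

Two interpolation lemmas, proved in the appendix, translate between probabilities and counts.

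**LEMMA 5.5.** *Given a graph $G$ and rational probabilities $p$, the value $\iota(G,p)$ is computable in polynomial time from values $\mathrm{ind}(G')$. Each $G'$ is obtained by attaching leaves to a simple induced subgraph of $G$.*

**LEMMA 5.6.** *Fix a rational $p_0\in(0,1)$. Given a simple graph $G$ and a number $\ell_0$ in unary, $\mathrm{ind}(G)$ is computable in polynomial time from values $\iota(G'^{(\ell)},p_0)$. Here $\ell\ge\ell_0$, and each $G'$ is obtained by attaching leaves to $G$.*

PROOF OF THEOREM 3.1. Let $Q_b=Q_{\Gamma_b}$. The query is computable from the program for $b$, and it does not depend on $\mathcal M$.

Let $E$ have size $n$. Lemmas 5.3, 4.2 and 5.5 reduce $\mathit{conf}_{Q_b}(E)$ to polynomially many values $\mathrm{ind}(G')$. Each $G'$ comes with a set $F$ such that $|F|\le b(n)$ and $G'-F$ is a pseudoforest. Adding $n$ isolated vertices makes this a valid input of $\#\mathrm{IS}[b]$ and multiplies the count by $2^n$. This is the reduction to $\#\mathrm{IS}[b]$. Branching on $F$ instead gives Part 2.

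Conversely, let $(G,F)$ be an input of $\#\mathrm{IS}[b]$ with $N$ vertices. We test validity, and output $0$ if the test fails. Otherwise $|F|\le\beta(T(N))$ by (2). Apply Lemma 5.6 with $\ell_0=2T(N)+3$. For each requested graph $G'^{(\ell)}$, the graph $G'-F$ is a pseudoforest, so Lemma 4.3 gives a pointer structure with the same edges. Its values can be chosen to avoid $\bot$ and $d$, and Lemma 5.4 then supplies the requested probability. This proves Part 1.

For Part 3, the exponent of $T(N)$ depends only on that of the program for $b$. The number of variables in a rule of $\Gamma_b$ is bounded by an absolute constant. Hence, apart from the construction of the models, every other step of the last reduction has an absolute exponent. □

### 5.4 Extension to Tuple-Independent Databases

In a tuple-independent database, each fact of a *probabilistic* relation is present independently with a given rational probability. The schema may declare other relations to be *deterministic*.

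**THEOREM 5.7.** *In each of the following settings, one can compute from a budget $b$ a Boolean query whose evaluation is equivalent to $\#\mathrm{IS}[b]$. In both, the only probabilistic relation is a unary relation $X$.*

1. *Unions of CQs, with one deterministic ternary relation whose first two attributes form a key.*
2. *CQs with two disequality atoms, with three deterministic ternary relations and no constraints.*

*Consequently, Theorems 3.3 and 3.4 hold in both settings.*

PROOF. In the first setting, the deterministic relation is a pointer structure $\mathfrak A$. Take the union, over $\rho\in\Gamma_b$, of the CQs $\rho(u,v),X(u),X(v)$. Its probability is $1-\iota(G_{\Gamma_b}(\mathfrak A),p)$, where $p(a)$ is the probability of $X(a)$. This identity replaces Lemmas 5.3 and 5.4 in the proof of Theorem 3.1, with $p_0=1/2$.

In the second setting, modify $Q_b$ as follows. Replace each $P(s;1;0)$ by $X(s)$, delete the atoms $O(\_;z)$, and replace the two remaining $O$-atoms by $x\ne x'$ and $y\ne y'$. Section 5.2 applies with $I$ the set of all values, and with the answers to the modified $H$ in place of $H_\tau$. There is no conditioning on $\tau$. In Lemma 5.4 no extra item is needed, since the query has probability $p_0(1-\iota(G_{\Gamma_b}(\mathfrak A),p_0))$ on the constructed database.

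The proofs of Theorems 3.3 and 3.4 use only this equivalence and the computability of evaluation. □

## 6. CONCLUDING REMARKS

We showed that a single CQ over probabilistic preferences can enforce any budget on the difficulty of its own inference problem. Unless FP = #P, the dichotomy of Kenig et al. [13] therefore does not extend to all CQs, and the tractable CQs have no effective syntax. A system can rely on decidable sufficient conditions for tractability, but each such condition misses some tractable query.

Our queries are large, have self joins, and refer to three sessions. The construction does not apply to CQs that have no self joins or that refer to a single session. It would be interesting to know whether two sessions suffice. Another question is whether budgets account for all intermediate behavior, that is, whether the complexity of every CQ lies between those of $\#\mathrm{IS}[b]$ and $\#\mathrm{IS}[b']$ for polynomially related budgets $b$ and $b'$.

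## 7. REFERENCES

[1] A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Log. Methods Comput. Sci.*, 18(1), 2022.

[2] M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. In *ICALP*, 2008.

[3] U. Cohen, B. Kenig, H. Ping, B. Kimelfeld, and J. Stoyanovich. A query engine for probabilistic preferences. In *SIGMOD*, 2018.

[4] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6), 2012.

[5] J.-P. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 69(1), 2004.

[6] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1), 1998.

[7] R. Fink and D. Olteanu. Dichotomies for queries with negation in probabilistic databases. *ACM Trans. Database Syst.*, 41(1), 2016.

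[8] W. Gatterbauer and D. Suciu. Approximate lifted inference with probabilistic databases. *PVLDB*, 8(5), 2015.

[9] S. Givant and P. Halmos. *Introduction to Boolean Algebras*. Springer, 2009.

[10] G. Gottlob and C. H. Papadimitriou. On the complexity of single-rule datalog queries. *Inf. Comput.*, 183(1), 2003.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[12] B. Kenig, L. Ilijasić, H. Ping, B. Kimelfeld, and J. Stoyanovich. Probabilistic inference over repeated insertion models. In *AAAI*, 2018.

[13] B. Kenig, B. Kimelfeld, H. Ping, and J. Stoyanovich. Querying probabilistic preferences in databases. In *PODS*, 2017.

[14] R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM*, 22(1), 1975.

[15] C. Lutz and F. Wolter. Non-uniform data complexity of query answering in description logics. In *KR*, 2012.

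[16] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44(1–2), 1957.

[17] D. Olteanu and J. Huang. Using OBDDs for efficient query evaluation on probabilistic databases. In *SUM*, 2008.

[18] H. Ping, J. Stoyanovich, and B. Kimelfeld. Supporting hard queries over probabilistic preferences. *PVLDB*, 13(7), 2020.

[19] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12(4), 1983.

[20] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[21] S. P. Vadhan. The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Comput.*, 31(2), 2001.

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Lemma 3.2

Let $R_0,R_1,\dots$ be an effective enumeration of the polynomially clocked oracle machines. We describe a procedure that works in stages $j=0,1,\dots$ and defines numbers $0=n_0<n_1<\cdots$. We set $s(n)=j$ for $n_j\le n<n_{j+1}$. The procedure counts its own steps, excluding updates of the counter.

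At the start of stage $j$, the numbers $n_0,\dots,n_j$ are known. They determine $b_Z$ for every $Z\subseteq\{0,\dots,j-1\}$. This function is bounded, so $\#\mathrm{IS}[b_Z]$ is in FP. Hence every $R_i$, with this oracle, computes a function in FP. Since FP ≠ #P, there are arbitrarily large graphs $G$ such that $R_i$ fails to output $\mathrm{ind}(G)$ on the input $(G,V(G))$.

For every $i\le j$ and every such $Z$, the procedure finds by exhaustive search a failing graph $G_{i,Z}$ with at least $n_j$ vertices. It then sets $n_{j+1}$ to one more than its total number of steps so far. Thus $n_{j+1}$ exceeds the number of vertices of each $G_{i,Z}$, and of each graph queried in the corresponding computation.

The function $s$ is nondecreasing and unbounded, and $s(n)\le n$. It can be computed by running the procedure for $n$ steps, so it is a budget.

Suppose that $X\setminus Y$ is infinite, and consider any $R_i$. Choose $j\ge i$ in $X\setminus Y$, let $Z=Y\cap\{0,\dots,j-1\}$, and let $G=G_{i,Z}$ be the graph found in stage $j$. Its number $N$ of vertices satisfies $s(N)=j$, so $b_X(N)=N$. The correct answer of $\#\mathrm{IS}[b_X]$ on $(G,V(G))$ is therefore $\mathrm{ind}(G)$.

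Since $j\notin Y$, the functions $b_Y$ and $b_Z$ agree below $n_{j+1}$. So on this input $R_i$ behaves with the oracle $\#\mathrm{IS}[b_Y]$ exactly as it does with $\#\mathrm{IS}[b_Z]$, and its output is wrong. □

### A.2 Proof of Theorem 3.6

Write $Z(G,\lambda)=\sum_J\lambda^{|J|}$, where $J$ ranges over the independent sets of $G$. Let $G$ have $k$ vertices, and let $G_j$ be obtained by attaching $j$ leaves to every vertex. Then
$$Z(G_j,\lambda)=(1+\lambda)^{jk}\,Z\big(G,\lambda(1+\lambda)^{-j}\big).\tag{6}$$

With $\lambda=1$, the numbers $\mathrm{ind}(G_0),\dots,\mathrm{ind}(G_k)$ determine the polynomial $Z(G,\cdot)$. Its degree is the maximum size of an independent set. Take $F=V(G)$ and pad with isolated vertices. For any $N\ge k(k+1)$ with $b(N)\ge k$, the maximum is then computable from $k+1$ inputs of $\#\mathrm{IS}[b]$ with $N$ vertices. Below, logarithms are in base two, and $b(0)=0$.

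*Part 1.* Let $b(N)=\min(N,\lfloor\log N\rfloor^c)$. The upper bound is Part 2 of Theorem 3.1. For large $k$ we can take $N=2^{\lceil k^{1/c}\rceil}$. The reduction to evaluation then runs in time $2^{O(k^{1/c})}=2^{o(k)}$, and its PPDs have size $2^{O(k^{1/c})}$. Evaluation in time $2^{o(\log^c n)}$ would compute the maximum in time $2^{o(k)}$, contradicting ETH.

*Part 2.* For a machine $U$, let $b_U(N)=\min(N,t\lfloor\log N\rfloor)$ if $U$ halts on the empty input after $t\le N$ steps, and let $b_U(N)=0$ otherwise. By Part 2 of Theorem 3.1, each $Q_{b_U}$ is tractable. The programs for these budgets have a common exponent. By Part 3, the reductions therefore run in time $O(N^c)$ for one constant $c$.

Suppose that $g$ exists, and write $g_U=g(Q_{b_U})$. For every $K$, some machine $U$ halts after $t\ge K(g_U+1)$ steps, since otherwise the halting problem would be decidable. For this $U$ and large $k$, take $N=2^{\lceil k/t\rceil}$. The maximum is then computed in time
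$$k^{O(1)}\cdot O\big(N^{c(g_U+1)}\big)\le k^{O(1)}\cdot O\big(2^{ck/K}\big).$$
As $K$ is arbitrary, this contradicts ETH. □

### A.3 Proof of Lemma 5.5

If $v$ has a loop or $p(v)=0$, delete $v$ and record the factor $1-p(v)$. If $v$ has no loop and $p(v)=1$, delete $v$ and its neighbors, and record the factor $1-p(u)$ for each neighbor $u$. We may thus assume that $G$ is simple and that $p(v)=a_v/(a_v+c_v)$ with positive integers $a_v,c_v$.

Let $\Delta=\prod_v(a_v+c_v)$. It suffices to compute the integer
$$W=\Delta\cdot\iota(G,p)=\sum_J\ \prod_{v\in J}a_v\prod_{v\notin J}c_v\ \in[0,\Delta],$$
where $J$ ranges over the independent sets.

Let $q$ be a prime that divides none of the $a_v$ and $c_v$. By exhaustive search, find a generator $\gamma$ of the multiplicative group modulo $q$, and exponents $0\le e_v<q$ with $c_v\equiv a_v\gamma^{e_v}\pmod q$. Define
$$\Phi(x)=\sum_J x^{\sum_{v\notin J}e_v}.$$
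Then $W\equiv\Phi(\gamma)\prod_v a_v\pmod q$.

Attaching $j\cdot e_v$ leaves to each vertex $v$ gives a graph with exactly $\Phi(2^j)$ independent sets. The degree of $\Phi$ is at most $q|V(G)|$, so the values for $j=0,\dots,q|V(G)|$ determine $\Phi$ by interpolation. We obtain $W\bmod q$ in time polynomial in $q$ and the input size.

Let $B$ be the least integer with $2^B>\Delta$. The number $\prod_v a_vc_v\le\Delta^2$ has fewer than $2B$ prime factors, so at least $B$ of the first $3B$ primes are usable. They have magnitude polynomial in $B$, and their product exceeds $\Delta$. The Chinese remainder theorem gives $W$. □

### A.4 Proof of Lemma 5.6

Let $\lambda=p_0/(1-p_0)$, and let $Z$ be as in Section A.2. Every graph $G'$ satisfies $Z(G',\lambda)=\iota(G',p_0)/(1-p_0)^{|V(G')|}$.

Let $k=|V(G)|$. By (6), the values $Z(G_j,\lambda)$ for $j=0,\dots,k$ give the polynomial $Z(G,\cdot)$ at $k+1$ distinct points. They therefore determine $\mathrm{ind}(G)=Z(G,1)$. It remains to compute $Z(G',\lambda)$, for a simple graph $G'$ with $m$ edges, from the values $Z(G'^{(\ell)},\lambda)$ with $\ell\ge\ell_0$. We may assume that $\ell_0\ge1$.

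Consider the following matrices, indexed by $\{0,1\}$:
$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad C=A\begin{pmatrix}1&0\\0&\lambda\end{pmatrix}=\begin{pmatrix}1&\lambda\\1&0\end{pmatrix}.$$
Let $x_u\in\{0,1\}$ indicate whether $u$ is in the independent set. Summing over the $\ell$ subdivision vertices of an edge $\{u,v\}$ contributes the factor $(C^\ell A)_{x_ux_v}$, and the matrix $C^\ell A$ is symmetric.

Since $C^2=C+\lambda\,\mathrm{Id}$, we have $C^\ell=\alpha_\ell(C+s_\ell\,\mathrm{Id})$ for all $\ell\ge1$, with rationals $\alpha_\ell>0$ and $s_\ell\ge0$ that are computable in time polynomial in $\ell$. Define
$$\Psi(s)=\sum_{x\in\{0,1\}^{V(G')}}\lambda^{\sum_vx_v}\prod_{\{u,v\}\in E(G')}(CA+sA)_{x_ux_v}.$$
Then $Z(G'^{(\ell)},\lambda)=\alpha_\ell^m\,\Psi(s_\ell)$. The polynomial $\Psi$ has degree at most $m$, and its coefficient of $s^m$ is $Z(G',\lambda)$.

The numbers $s_\ell$ are pairwise distinct. Otherwise some positive power of the invertible matrix $C$ would be a scalar matrix, whereas its eigenvalues $(1\pm\sqrt{1+4\lambda})/2$ have different absolute values. Hence the values for $\ell=\ell_0,\dots,\ell_0+m$ determine $\Psi$ by interpolation. □
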